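# Sharp Bounds for the Truncated Conjugate Gradient Method in Trust Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Along the curve generated by the truncated preconditioned conjugate gradient method, the norm increases and the quadratic model decreases. We compare each point of this curve, in exact arithmetic, with the solution of the trust region problem whose radius $\delta$ is the norm of that point. For any interval $[\mu,L]$ containing the preconditioned spectrum, we show that the worst loss in model value occurs in the first iteration of a problem in two variables. For $\mu>0$ this gives the exact worst-case fraction of the optimal decrease as a function of $\kappa=L/\mu$. It is at least $\frac12(1+\kappa^{-1/2})$, which improves Yuan's $\frac12$. For $\mu\le0\le L$, the optimal decrease is at most $\max\{1,2\sqrt{L/(L-\mu)}\}$ times the achieved decrease plus $\frac12|\mu|\delta^2$, and neither constant can be reduced. For positive semidefinite matrices we also show that the point lies within $0.5699\ldots\delta$ of the exact solution, and that this constant is attained.

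**Key words.** trust region problem, truncated conjugate gradients, negative curvature, worst-case bounds

## 1. Introduction

A trust region method for minimizing a smooth function computes each step from a quadratic model on a ball or an ellipsoid. With many variables, this subproblem is usually solved only approximately, and it is natural to ask how much is lost.

Let

$$\varphi(p)=(g,p)+\tfrac12(p,Bp),\tag{1.1}$$

where $B$ is a symmetric $n\times n$ matrix, $g\ne0$, and $(\cdot,\cdot)$ is the Euclidean inner product. Let $C$ be symmetric positive definite and put $\|p\|_C^2=(p,Cp)$. The trust region problem with radius $\delta$ is

$$\min\{\varphi(z):\|z\|_C\le\delta\}.\tag{1.2}$$

Throughout, the eigenvalues of $C^{-1}B$ lie in $[\mu,L]$, where $\mu<L$, and arithmetic is exact.

Conjugate gradients are applied to (1.2) in two ways. One is to minimize over growing Krylov subspaces and to continue after the boundary has been met. This is the method of Gould, Lucidi, Roma and Toint [6], for which Carmon and Duchi [1] give convergence rates. It requires the Krylov basis to be stored or regenerated.

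The other way, due to Steihaug [11] and Toint [12], is to follow the piecewise linear curve through the iterates and stop at the boundary. Steihaug's main theorem [11, Thm. 2.1] states that, for every symmetric $B$, the norm increases and $\varphi$ decreases along this curve. It does not say how close the curve is to the solutions of (1.2). For a point $p\neq0$ of the curve, put

$$\delta=\|p\|_C,\qquad R=-\varphi(p),\qquad R^*=-\min\{\varphi(z):\|z\|_C\le\delta\}.\tag{1.3}$$

The best general comparison known to us is Yuan's theorem [15] (see also [2, §7.5]): if $B$ is positive definite, then

$$R^*\le2R.\tag{1.4}$$

This bound does not improve with the quality of the preconditioner, does not apply to indefinite $B$, and does not locate the step.

Two recent papers treat related questions. Wei, Zhu and Xia [14] make the comparison (1.3) for projected gradient descent with fixed step $1/L$ on convex functions with $L$-Lipschitz gradient. Their sharp factor is attained after one step on a quadratic in two variables. Hucker, Reiß and Stark [8] compare the statistical prediction risk along the conjugate gradient curve with that of ridge regression, up to constant factors.

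In this paper we strengthen the monotonicity theorem to a sharp comparison with (1.2), without changing the algorithm. In §2 we prove, for arbitrary symmetric $B$, that no point of the curve loses more than the first step of a suitable problem in two variables. In §3 we deduce the best constant in (1.4) for each condition number, and a sharp extension of (1.4) to indefinite matrices. In the last section we find the largest possible distance from $p$ to the solution of (1.2) when $B$ is positive semidefinite.

## 2. The basic comparison

Given a radius $\Delta>0$ and a tolerance $\xi\ge0$, the algorithm of [11] runs as follows.

*Step 1:* Put $p_0=0$, $r_0=-g$, $d_0=\tilde r_0=C^{-1}r_0$ and $i=0$.

*Step 2:* Put $\gamma_i=(d_i,Bd_i)$. If $\gamma_i\le0$, go to Step 6.

*Step 3:* Put $\alpha_i=(r_i,\tilde r_i)/\gamma_i$ and $p_{i+1}=p_i+\alpha_id_i$. If $\|p_{i+1}\|_C\ge\Delta$, go to Step 6.

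*Step 4:* Put $r_{i+1}=r_i-\alpha_iBd_i$. If $\|r_{i+1}\|_C\le\xi\|g\|_C$, return $p_{i+1}$.

*Step 5:* Put $\tilde r_{i+1}=C^{-1}r_{i+1}$, $\beta_i=(r_{i+1},\tilde r_{i+1})/(r_i,\tilde r_i)$ and $d_{i+1}=\tilde r_{i+1}+\beta_id_i$. Increase $i$ by one and go to Step 2.

*Step 6:* Return $p_i+\tau d_i$, with $\tau>0$ chosen so that its $C$-norm is $\Delta$.

By a *point of the curve* we mean a vector

$$p=p_i+\tau d_i,\qquad\tau>0,\qquad\tau\gamma_i\le(r_i,\tilde r_i),\tag{2.1}$$

where $r_0,\dots,r_i$ are nonzero and $\gamma_0,\dots,\gamma_{i-1}$ are positive. Every returned step has this form, including a step along nonpositive curvature. If the algorithm ends in Step 6, the radius $\delta$ in (1.3) equals $\Delta$. If it ends in Step 4, our results concern the smaller radius $\|p\|_C$.

The main result is the following.

**THEOREM 2.1.** *Let $B$ be symmetric, with the eigenvalues of $C^{-1}B$ in $[\mu,L]$. Let $p$ be a point of the curve, and define $\delta,R,R^*$ by (1.3). Then there is a problem in two variables with*

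$$\hat B=\operatorname{diag}(\mu,L),\qquad\hat C=I,\qquad\hat g\ne0,\qquad\hat\Delta=\delta,$$

*on which the algorithm stops at the boundary in its first iteration, and whose achieved and optimal decreases $\hat R,\hat R^*$ satisfy*

$$0<\hat R\le R,\qquad R^*-R\le\hat R^*-\hat R.\tag{2.2}$$

*In particular, $R^*/R\le\hat R^*/\hat R$. Further, if $i\ge1$ in (2.1) and $\vartheta$ is the minimum of $(v,Bv)/(v,Cv)$ over nonzero $v\in\operatorname{span}\{d_0,\dots,d_{i-1}\}$, then*

$$R^*-R\le\tfrac12(\vartheta-\mu)\delta^2.\tag{2.3}$$

In all proofs we take $C=I$ and $\delta=1$. The first is achieved by the change of variables $p\mapsto C^{1/2}p$. The second is achieved by dividing $g$ by $\delta$, which divides $p$ by $\delta$ and both decreases by $\delta^2$.

We use two known facts. First [7], the residuals $r_0,\dots,r_i$ are orthogonal, the directions $d_0,\dots,d_i$ are $B$-conjugate, and

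$$d_j=\|r_j\|^2\sum_{l=0}^j\frac{r_l}{\|r_l\|^2}.\tag{2.4}$$

Thus $(r_l,d_j)$ equals $\|r_j\|^2$ for $l\le j$ and vanishes for $l>j$.

Second [4], [9], a feasible $z$ solves (1.2) if and only if, for some $\lambda^*\ge0$,

$$(B+\lambda^*I)z=-g,\qquad B+\lambda^*I\succeq0,\qquad\lambda^*(1-\|z\|)=0.\tag{2.5}$$

This gives the standard dual formula

$$2R^*=\inf\{(g,(B+\lambda I)^{-1}g)+\lambda:\ \lambda>\max(0,-\lambda_{\min}(B))\}.\tag{2.6}$$

Indeed, for feasible $z$ and such $\lambda$,

$$-2\varphi(z)\le-2(g,z)-(z,(B+\lambda I)z)+\lambda\le(g,(B+\lambda I)^{-1}g)+\lambda.$$

If $z$ satisfies (2.5) and $\lambda\downarrow\lambda^*$, the right side tends to $(z,(B+\lambda^*I)z)+\lambda^*=-2\varphi(z)$.

The proof of the theorem rests on two lemmas. The first alters the last diagonal entry of the Lanczos matrix, a device familiar from Gauss–Radau quadrature [5]. The second isolates the smallest eigenvalue of the altered matrix. The same quantity, viewed as the smallest zero of the residual polynomial, is central in Nemirovskii's analysis [10] and in its extension to interpolated iterates [8].

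Let $V$ have the orthonormal columns $r_j/\|r_j\|$, $j=0,\dots,i$. Let $e_0$ and $e$ be the first and last coordinate vectors of $\mathbb R^{i+1}$, and put $x=V^Tp$. Then $p=Vx$, $\|x\|=1$ and $(e,x)=\tau\|r_i\|>0$.

**LEMMA 2.2.** *Put $\rho=1/\tau-\gamma_i/\|r_i\|^2$ and $T=V^TBV+\rho ee^T$. Then $\rho\ge0$, and $T$ is positive definite and tridiagonal with negative subdiagonal entries. Moreover, there is a vector $u$ such that*

$$Tx=\|g\|e_0,\qquad BV=VT-ue^T,\qquad V^Tu=\rho e.\tag{2.7}$$

*Proof.* By (2.1), $\rho\ge0$. For $j<i$, Steps 4 and 5 give

$$Br_j=\frac{r_j-r_{j+1}}{\alpha_j}-\frac{\beta_{j-1}}{\alpha_{j-1}}(r_{j-1}-r_j),\tag{2.8}$$

where the last term is absent if $j=0$. Hence $V^TBV$ is tridiagonal with negative subdiagonal entries, and only the last column of $VT-BV$ can be nonzero. Call this column $u$. Multiplication by $V^T$ gives $V^Tu=\rho e$.

The last coordinate of $V^Td_j$ is $0$ for $j<i$ and $\|r_i\|$ for $j=i$. Therefore the vectors $V^Td_j$ form a $T$-conjugate basis. The quadratic form of $T$ takes on them the values $\gamma_0,\dots,\gamma_{i-1}$ and $\gamma_i+\rho\|r_i\|^2=\|r_i\|^2/\tau$. These are positive, so $T$ is positive definite.

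Finally, since $p=\sum_{j<i}\alpha_jd_j+\tau d_i$,

$$(V^Td_j,Tx)=\|r_j\|^2=(V^Td_j,V^Tr_0),\qquad j=0,\dots,i.$$

Hence $Tx=V^Tr_0=\|g\|e_0$. Q.E.D.

A symmetric tridiagonal matrix with nonzero subdiagonal has simple eigenvalues. Denote those of $T$ by $\theta=\theta_0<\dots<\theta_i$, and let $y$ be a unit eigenvector for $\theta$. For $v\in\mathbb R^{i+1}$ write $v_\lambda=(T+\lambda I)^{-1}Tv$.

**LEMMA 2.3.** *We have $0<(e,x)\le|(e,y)|$, and*

$$0<(e,x_\lambda)\le\frac{\theta}{\theta+\lambda}(e,x)\qquad\text{for }\lambda\ge0.\tag{2.9}$$

*Proof.* By (2.7), $(e,x_\lambda)$ is $\|g\|$ times the lower left entry of $(T+\lambda I)^{-1}$. Since $T$ is tridiagonal, the corresponding cofactor does not depend on $\lambda$. Cramer's rule therefore gives the identity of rational functions

$$(e,x_\lambda)=(e,x)\prod_{j=0}^i\frac{\theta_j}{\theta_j+\lambda},$$

which implies (2.9). Multiplying the identity by $(\theta+\lambda)/\theta$ and letting $\lambda\to-\theta$, we obtain

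$$(e,y)(y,x)=(e,x)\prod_{j=1}^i\frac{\theta_j}{\theta_j-\theta}\ge(e,x).$$

The first assertion follows because $|(y,x)|\le1$. Q.E.D.

*Proof of Theorem 2.1.* Put

$$\varepsilon=\tfrac12[(x,Tx)-\theta]\ge0,\qquad\omega=\frac{(e,x)^2}{(e,y)^2}\in(0,1],\qquad m=\theta-\rho(e,x)^2\le\theta.$$

Since $-g=VTx$ and $V^TBV=T-\rho ee^T$,

$$R=\tfrac12[(x,Tx)+\rho(e,x)^2]=\varepsilon+\theta-\tfrac12m.\tag{2.10}$$

We begin by estimating the function in (2.6). Fix $\lambda>\max(0,-\mu)$ and put $M=B+\lambda I$. For any vectors $b$ and $s$,

$$(b,M^{-1}b)=(b,s)+(s,b-Ms)+(b-Ms,M^{-1}(b-Ms)).$$

Take $b=VTv$ and $s=Vv_\lambda$. By (2.7), $b-Ms=(e,v_\lambda)u$ and $(s,u)=\rho(e,v_\lambda)$. Hence

$$(VTv,M^{-1}VTv)=(Tv,v_\lambda)+(e,v_\lambda)^2N,\tag{2.11}$$

where $N=\rho+(u,M^{-1}u)\ge0$ does not depend on $v$. For $v=y$ this reads

$$\theta^2(Vy,M^{-1}Vy)=\frac{\theta^2}{\theta+\lambda}+\frac{\theta^2}{(\theta+\lambda)^2}(e,y)^2N.\tag{2.12}$$

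For $v=x$, the left side of (2.11) is $(g,M^{-1}g)$. The first term on the right satisfies

$$(Tx,x_\lambda)=(x,Tx)-\lambda+\lambda^2(x,(T+\lambda I)^{-1}x)\le(x,Tx)-\lambda+\frac{\lambda^2}{\theta+\lambda}=2\varepsilon+\frac{\theta^2}{\theta+\lambda}.$$

By (2.9), the second term is at most $\omega$ times the last term of (2.12). Thus

$$(g,M^{-1}g)\le2\varepsilon+\theta^2\left[\frac{1-\omega}{\theta+\lambda}+\omega(Vy,M^{-1}Vy)\right].\tag{2.13}$$

Next we construct the problem in two variables. Expand the unit vector $Vy$ in orthonormal eigenvectors of $B$. The bracket in (2.13) becomes $\int(t+\lambda)^{-1}d\nu(t)$ for a probability measure $\nu$ that does not depend on $\lambda$. This measure places mass $1-\omega$ at $\theta$ and the remaining mass at eigenvalues of $B$. Its mean is

$$(1-\omega)\theta+\omega(Vy,BVy)=\theta-\omega\rho(e,y)^2=m.$$

The support of $\nu$ lies in $[\mu,L]$. For $i=0$ this holds because $\omega=1$. For $i\ge1$, we have $T\succeq V^TBV$, and these two matrices have the same leading $i\times i$ block, so

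$$\mu\le\theta\le\vartheta\le L.\tag{2.14}$$

In particular $m\in[\mu,L]$, and we may write $m=\mu\cos^2a+L\sin^2a$ with $0\le a\le\pi/2$. Define

$$\hat g=-\theta(\cos a,\sin a)^T.$$

The convex function $t\mapsto(t+\lambda)^{-1}$ lies below its chord on $[\mu,L]$. As in the usual proof of the Kantorovich inequality, it follows that

$$\int\frac{d\nu(t)}{t+\lambda}\le\frac{\cos^2a}{\mu+\lambda}+\frac{\sin^2a}{L+\lambda}.$$

Consequently, for every $\lambda>\max(0,-\mu)$,

$$(g,(B+\lambda I)^{-1}g)\le2\varepsilon+(\hat g,(\hat B+\lambda I)^{-1}\hat g).$$

These $\lambda$ are admissible in (2.6) for $B$, and they are exactly the admissible values for $\hat B$. Therefore

$$R^*\le\varepsilon+\hat R^*.\tag{2.15}$$

Now run the algorithm on the new problem. If $m\le0$, the first direction has nonpositive curvature. If $m>0$, the first iterate has norm $\theta/m\ge1$. In both cases the first iteration returns $(\cos a,\sin a)^T$, and $\hat R=\theta-\frac12m>0$. By (2.10), $R=\varepsilon+\hat R$. Together with (2.15), this proves (2.2).

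Finally, $\theta>0$ and $\theta\ge m\ge\mu$, so

$$\hat R^*\le\max_{0\le t\le1}(\theta t-\tfrac12\mu t^2)=\theta-\tfrac12\mu.$$

Hence $\hat R^*-\hat R\le\frac12(m-\mu)\le\frac12(\theta-\mu)$, and (2.3) follows from (2.14). Q.E.D.

The theorem reduces a whole class of estimates to the first iteration. Let $h$ be nondecreasing, and fix $\mu$, $L$ and $\delta$. If $R^*-R\le h(R)$ holds for first steps with $B=\operatorname{diag}(\mu,L)$ and $C=I$, then by (2.2) it holds in every dimension and at every iteration.

In (2.3) we may take $\mu$ to be the smallest eigenvalue of $C^{-1}B$. The loss is then at most $\frac12\delta^2$ times the error of the smallest Ritz value, whether or not $B$ is definite.

## 3. Decrease results

In this section we determine the worst case in two variables and transfer it by Theorem 2.1. Write $m(a)=\mu\cos^2a+L\sin^2a$. With $\delta=1$, the problems to be considered are

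$$\hat B=\operatorname{diag}(\mu,L),\quad\hat g=-\theta(\cos a,\sin a)^T,\quad0\le a\le\tfrac\pi2,\quad\theta>0,\quad\theta\ge m(a).\tag{3.1}$$

On each of them the algorithm stops at the boundary in its first iteration.

Each also has a minimizer on the unit circle. If $\mu\le0$, this is because the model is concave in the first variable. If $\mu>0$, it is because Jensen's inequality gives $\|\hat B^{-1}\hat g\|\ge\theta/m(a)\ge1$. The minimizer can be taken in the first quadrant, so

$$\hat R=\theta-\tfrac12m(a),\qquad\hat R^*=\max_{0\le b\le\pi/2}\{\theta\cos(a-b)-\tfrac12m(b)\}.\tag{3.2}$$

For a maximizing $b$ and any constant $K$,

$$2(\hat R^*-K\hat R)=2\theta[\cos(a-b)-K]+Km(a)-m(b).\tag{3.3}$$

If $K\ge1$, the bracket is nonpositive, and (2.2) gives

$$R^*-KR\le\hat R^*-K\hat R.\tag{3.4}$$

The first theorem treats the positive definite case.

**THEOREM 3.1.** *Let $0<\mu<L$. Put $\kappa=L/\mu$, $w=(\kappa-1)/(2\sqrt\kappa)$ and*

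$$K(\kappa)=\max_{0\le s\le1}\left\{2\sqrt{1-s^2}-\left(\sqrt{1+w^2s^2}-ws\right)^2\right\}.\tag{3.5}$$

*Then every point of the curve satisfies $R^*\le K(\kappa)R$. Equality holds for a problem in two variables with eigenvalues $\mu$ and $L$. Moreover,*

$$\frac1{K(\kappa)}\ge\frac12\left(1+\frac1{\sqrt{\kappa-1+1/\kappa}}\right)>\frac12\left(1+\frac1{\sqrt\kappa}\right),\tag{3.6}$$

*and $1/K(\kappa)=\frac12+\frac12\kappa^{-1/2}+O(\kappa^{-1})$ as $\kappa\to\infty$.*

*Proof.* Taking $s=0$ shows that $K=K(\kappa)\ge1$. For $a,b\in[0,\pi/2]$,

$$m(a)-m(b)=(L-\mu)\sin(a-b)\sin(a+b),$$

$$m(a)m(b)=\mu L\sin^2(a+b)+(\mu\cos a\cos b-L\sin a\sin b)^2.\tag{3.7}$$

Put $q=m(b)/m(a)$ and $s=|\sin(a-b)|$. These identities give $1-q\le2ws\sqrt q$, that is,

$$\sqrt q\ge\sqrt{1+w^2s^2}-ws.\tag{3.8}$$

Using $\theta\ge m(a)>0$ in (3.3), we find

$$2(\hat R^*-K\hat R)\le m(a)\left[2\sqrt{1-s^2}-q-K\right]\le0.$$

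By (3.4), $R^*\le KR$.

To obtain equality, let $s$ attain the maximum in (3.5) and put $a=b+\arcsin s$. The expression $\mu\cos a\cos b-L\sin a\sin b$ is nonnegative when $b=0$ and nonpositive when $a=\pi/2$. Choose an intermediate $b$ at which it vanishes. By (3.7), equality then holds in (3.8). With $\theta=m(a)$, (3.2) gives $\hat R^*\ge K\hat R$.

It remains to estimate $K$. If $q=(\sqrt{1+w^2s^2}-ws)^2$, then $s^2=(1-q)^2/(4w^2q)$. Put $\chi=\sqrt{1+4w^2}=\sqrt{\kappa-1+1/\kappa}$. Then

$$s^2+q=\frac{q^{-1}+\chi^2q-2}{\chi^2-1}\ge\frac{2\chi-2}{\chi^2-1}=\frac2{\chi+1}.$$

Since $2\sqrt{1-s^2}\le2-s^2$, we get $K\le2\chi/(\chi+1)$, which proves (3.6). For large $\kappa$, the choice $q=\kappa^{-1/2}$ corresponds to $s^2=\kappa^{-1/2}+O(\kappa^{-1})$ and gives $K\ge2-2\kappa^{-1/2}-O(\kappa^{-1})$. With (3.6), this proves the expansion. Q.E.D.

For $\kappa=2$, $10$ and $100$, the worst-case fraction $1/K(\kappa)$ is approximately $0.910$, $0.669$ and $0.551$. Yuan's fraction $\frac12$ is the limit as $\kappa\to\infty$.

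For indefinite $B$, no fixed fraction of the optimal decrease can be guaranteed. The next theorem gives the exact correction that is needed.

**THEOREM 3.2.** *Let $\mu\le0\le L$ with $\mu<L$. Then every point of the curve satisfies*

$$R^*\le KR+\tfrac12|\mu|\delta^2,\qquad K=\max\left\{1,\ 2\sqrt{\frac L{L-\mu}}\right\}.\tag{3.9}$$

*For each such interval, the coefficient $\frac12|\mu|$ cannot be reduced, whatever constant multiplies $R$. With this coefficient, $K$ cannot be reduced.*

*Proof.* Put $\Lambda=L-\mu$ and $h=\sqrt{L/\Lambda}\le1$. Then $m(b)=\mu+\Lambda\sin^2b$ and $m(a)=\Lambda(h^2-\cos^2a)$. By (3.3) and (3.4), it suffices to show that

$$F:=2\theta[\cos(a-b)-K]+Km(a)-\Lambda\sin^2b\le0.$$

If $m(a)\le0$, every term is nonpositive. Suppose $m(a)>0$, so that $\cos a<h$. Using $\theta\ge m(a)$, $K\ge2h$ and $\cos(a-b)\le\cos a+\sin b$, we obtain

$$\begin{aligned}F&\le2m(a)(\cos a-h)+2m(a)\sin b-\Lambda\sin^2b\\&\le2m(a)(\cos a-h)+m(a)^2/\Lambda\\&=m(a)(h-\cos a)(h+\cos a-2)\le0.\end{aligned}$$

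This proves (3.9).

For sharpness we use three families of problems (3.1). First choose $a$ with $m(a)=0$ and let $\theta\to0$. Then $\hat R\to0$ and $\hat R^*\to\frac12|\mu|$, so the additive term is necessary. Next let $\theta\to\infty$ with $a$ fixed. Then $\hat R^*\ge\hat R\to\infty$, so the multiplier of $R$ must be at least $1$. Finally, if $L>0$, take $\cos a<h$ and $\theta=m(a)$. The choice $b=0$ in (3.2) gives

$$\hat R^*\ge(2\cos a)\hat R+\tfrac12|\mu|.$$

Letting $\cos a\uparrow h$ shows that the multiplier must be at least $2h$. Q.E.D.

For $\mu=0$, (3.9) reduces to (1.4). For $\mu<0$, the multiplier $K$ is strictly less than $2$.

Suppose that $\mu<0$ is the smallest eigenvalue of $C^{-1}B$. Let $v$ be a corresponding eigenvector with $\|v\|_C=\delta$ and $(g,v)\le0$. Then $-\varphi(v)\ge\frac12|\mu|\delta^2$. By (3.9), the better of $p$ and $v$ achieves at least the fraction $1/(1+K)>\frac13$ of the optimal decrease.

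## 4. Distance to the solution curve

When $B$ is singular or badly conditioned, points with similar model values can be far apart. In this section we show that, for convex models, the curve nevertheless stays within a fixed angle of the exact solution. The proof uses the coordinates $(r_j,\cdot)$, which come from the classical correspondence between Jacobi matrices and Stieltjes strings (see [3]). No result of that theory is needed.

The polynomial $4c^3-4c+1$ is convex for $c>0$, negative at $\frac12$ and positive at $1$. Let $c_0=0.83756\ldots$ be its only zero in $(\frac12,1)$.

**THEOREM 4.1.** *Let $B$ be positive semidefinite, let $p$ be a point of the curve, and let $z$ solve (1.2) with $\delta=\|p\|_C$. Then*

$$(p,Cz)\ge c_0\delta^2,\qquad\|p-z\|_C\le\sqrt{2-2c_0}\;\delta=0.5699\ldots\delta.\tag{4.1}$$

*Both inequalities are equalities for a problem in two variables.*

*Proof.* Continue the conjugate gradient recurrences, ignoring $\Delta$ and $\xi$, up to the first index $k$ with $\gamma_k=0$ or $r_{k+1}=0$. Such an index exists because the residuals are orthogonal, and $k\ge i$. Since $B$ is semidefinite, $Bd_k$ is either $0$ or $r_k/\alpha_k$. Let $\lambda$ be the multiplier of $z$ in (2.5).

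Suppose first that $\lambda=0$. Then $g$ and all the $d_j$ lie in the range of $B$, on which $B$ is positive definite. Hence $\gamma_k>0$, and $p_{k+1}$ is the unique solution of least norm of $Bv=-g$. The norm increases strictly along the curve [11], so

$$1=\|p\|\le\|p_{k+1}\|\le\|z\|\le1.$$

This forces $p=p_{k+1}=z$, and (4.1) holds.

From now on let $\lambda>0$, so that $\|z\|=1$. Put $c=(p,z)$. Since $\|p-z\|^2=2-2c$, it suffices to prove $c\ge c_0$, and we may assume $c<1$.

We start with the signs of the coordinates of $z$. By (2.8) and the form of $Bd_k$, the span of $r_0,\dots,r_k$ is invariant under $B$. It therefore contains $z=(B+\lambda I)^{-1}r_0$. In the basis of normalized residuals, $B+\lambda I$ acts on this span as a positive definite tridiagonal matrix with negative subdiagonal. Every entry of the inverse of such a matrix is positive [13, Chap. 3]. Hence, for $0\le j\le k$, the numbers

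$$\zeta_j=(r_j,z),\qquad\nu_j=\frac{\lambda\zeta_j}{\|r_j\|^2},\qquad Q_j=\nu_0+\dots+\nu_j$$

are positive. By (2.4),

$$(Bd_j,z)=(d_j,r_0-\lambda z)=\|r_j\|^2(1-Q_j).\tag{4.2}$$

For $j=k$ the left side is nonnegative, so $Q_j\le Q_k\le1$ for all $j$. Since $\zeta_j-\zeta_{j+1}=\alpha_j(Bd_j,z)$ for $j<k$, the $\zeta_j$ are nonincreasing.

Put $r=r_i-\tau Bd_i$ and $\eta=(r,z)$. By (2.1), $r$ is a convex combination of $r_i$ and $r_{i+1}$ if $i<k$, and a nonnegative multiple of $r_k$ if $i=k$. Thus

$$\eta\ge0,\qquad\zeta_j\le\eta\quad\text{for }i<j\le k.\tag{4.3}$$

Next we relate the coordinates of $p$ and $z$. Put $\ell_j=\alpha_j\|r_j\|^2$ for $j<i$, and $\ell_i=\tau\|r_i\|^2$. For $0\le j\le i$ define the positive numbers

$$y_j=\sum_{l=j}^i\ell_l,\qquad u_j=\sum_{l=j}^i\ell_lQ_l,\qquad A=u_0,\qquad J=\sum_{l=0}^i\ell_lQ_l^2.$$

By (2.4), $(r_j,p)=y_j$ for $j\le i$, and $(r_j,p)=0$ for $j>i$. Also $r_j-r=\sum_{l=j}^i\ell_lBd_l/\|r_l\|^2$, so (4.2) gives $\zeta_j-\eta=y_j-u_j$. Hence

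$$t_j:=y_j-\zeta_j=u_j-\eta\le A-\eta=:D,\qquad0\le j\le i.\tag{4.4}$$

Interchanging sums gives the first two of the following relations, and the Cauchy–Schwarz inequality gives the third:

$$\sum_{j=0}^i\nu_jy_j=A,\qquad\sum_{j=0}^i\nu_ju_j=J,\qquad u_j^2\le y_jJ.\tag{4.5}$$

Now expand $(p,z)$, $(z,z)$ and $(p,p-z)$ in the orthogonal basis $r_0,\dots,r_k$. Using (4.3)–(4.5) and $Q_k\le1$, we obtain

$$\lambda c=\sum_{j=0}^i\nu_jy_j=A,\tag{4.6}$$

$$\lambda=\sum_{j=0}^k\nu_j\zeta_j\le\sum_{j=0}^i\nu_j(y_j-u_j)+Q_k\eta\le A-J+\eta,\tag{4.7}$$

$$\lambda(1-c)=\sum_{j=0}^i\nu_j\frac{y_jt_j}{\zeta_j}.\tag{4.8}$$

Since $c<1$, (4.8) shows that some $t_j$ is positive, so $D>0$. From (4.6) and (4.7),

$$J<\eta,\qquad D+J\le\lambda(2c-1).\tag{4.9}$$

In particular, $c>\frac12$.

We next bound the product $DJ$ from below. Because $0<J<\eta$, the function

$$\psi(t)=1+\frac\eta t-\frac J{\eta+t},\qquad t>0,$$

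is positive and decreasing. If $t_j>0$, then (4.4) and (4.5) give

$$\frac{u_j\zeta_j}{t_jy_j}=\frac{u_j}{t_j}-\frac{u_j}{y_j}\ge\frac{u_j}{t_j}-\frac J{u_j}=\psi(t_j)\ge\psi(D).$$

Thus $y_jt_j/\zeta_j\le u_j/\psi(D)$. This last inequality also holds when $t_j\le0$. Substituting it in (4.8) and using (4.5), we get

$$\lambda(1-c)\psi(D)\le J.$$

Here $\lambda=A/c$ and $\psi(D)=A/D-J/A$. Hence $(1-c)(A^2/D-J)\le cJ$, or

$$(1-c)A^2\le DJ.\tag{4.10}$$

Combining (4.6), (4.9) and (4.10), we find

$$4\lambda^2c^2(1-c)\le4DJ\le(D+J)^2\le\lambda^2(2c-1)^2.$$

This says that $4c^3-4c+1\ge0$. Since $c>\frac12$, we conclude that $c\ge c_0$.

To show that the bound is attained, put

$$q=\sqrt{1-c_0},\qquad s=\sqrt{1-c_0^2},\qquad v=\frac{q(1-q)}s,$$

and consider

$$B=\begin{pmatrix}1&-v\\-v&v^2\end{pmatrix},\qquad g=-\begin{pmatrix}1\\0\end{pmatrix},\qquad C=I,\qquad\Delta=1.$$

The matrix $B$ is positive semidefinite, and the algorithm returns $p=(1,0)^T$. Let $z=(c_0,s)^T$ and $\lambda=q/c_0$. Since $c_0-vs=1-q$,

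$$(B+\lambda I)z=\begin{pmatrix}1\\ \lambda s-v(1-q)\end{pmatrix}.$$

The second entry vanishes exactly when $1-c_0^2=c_0(1-q)^2$. This is equivalent to $2c_0q=2c_0-1$, which follows from $4c_0^3-4c_0+1=0$ and $c_0>\frac12$. By (2.5), $z$ solves (1.2), and $(p,z)=c_0$. Q.E.D.

Semidefiniteness cannot be omitted. Take $B=\operatorname{diag}(-1,0)$, $C=I$, $\Delta=1$ and $g=-(0,\theta)^T$ with $0<\theta<1$. The algorithm returns $p=(0,1)^T$, while the solutions of (1.2) are $z=(\pm\sqrt{1-\theta^2},\theta)^T$. Thus $(p,z)=\theta$ can be arbitrarily small, although the loss in model value is still bounded by Theorem 3.2.
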